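# Optimal specification testing for a general loss function and the value of knowing the loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Lee [*Ann. Statist.* **41** (2013) 1166–1203] argued that a regression model should be tested with the loss function of its user. However, all their losses are equally efficient, and the best test for a given loss was left undetermined. We find the number of observations needed to detect every smooth specification error that causes a given loss. The loss may be asymmetric, discontinuous and location dependent, and may be aggregated by any monotone submodular functional. Up to constants that do not depend on the loss, the answer is given by the modulus of a family of sets of dyadic cubes. It is attained by a multiscale test that is valid for mixing time series with two moments. We also determine what knowledge of the loss is worth. Ignorance of its shape multiplies a sample size $n$ by a factor of exact order $(\ln n)^{1/4}$. Ignorance of where errors matter multiplies it by $n^{p/(8s+3p)}$, for $p$ regressors and smoothness $s$.

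## 1. Introduction

The Neyman–Pearson lemma identifies the best test against a single alternative. Against a nonparametric alternative, a test must divide its power among infinitely many directions, and optimality depends on which departures are considered important. The generalized likelihood ratio (GLR) test of Fan, Zhang and Zhang (2001) attains the optimal rate of Ingster (1993) when importance is measured by squared error. But the user of a model seldom has a squared error loss. Her loss comes from a decision problem, and it varies with the sign, size and location of the error [Granger and Machina (2006)].

Hong and Lee (2013) therefore proposed to compare the parametric and nonparametric fits through the user's own loss function. Their test has higher Pitman efficiency than the GLR test with the same kernel and bandwidth. They also found that every loss in their class gives the same local power. This leaves the motivating questions open. How small a loss can be detected? Which test should a given decision maker use? Does it help to know her loss at all?

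In this paper, we answer these questions by letting the loss define the alternative. A test must reject whenever use of the model would cost at least $\eta$. We characterize the minimax sample size for this task for every loss in a large class, with no logarithmic gap. The optimal test combines unbiased estimates of linex losses over many bandwidths, and the user's loss enters only through the weights. We then find the exact order of the price of not knowing the loss. We also show that regressogram versions of the GLR and Hong–Lee tests can have efficiency tending to zero polynomially, even with the best bandwidth.

Earlier minimax results mostly treat one norm at a time. For $L_r$ and supremum norms, see Ingster (1993), Lepski and Spokoiny (1999), Lepski and Tsybakov (2000) and Guerre and Lavergne (2002). The closest in method are Ingster and Suslina (2000, 2003). They use convex programs over product priors, and hyperbolic cosine statistics, for power and Besov norms in Gaussian sequence models. Valiant and Valiant (2017), Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021) let the null distribution vary freely while the norm stays fixed. Following Abdalla, Paouris and Vershynin (2026), Zheng and Wang (2027) show that the second moment bound, optimized over all priors, gives the detection threshold of any compact set of Gaussian shifts up to a constant. That result needs a known Gaussian likelihood and leaves the optimization over priors to be solved. Here we construct nearly least favorable priors and optimal tests for the whole class of losses, with an unknown error law and dependent data.

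Section 2 sets out the problem, and Section 3 constructs the test. Section 4 gives the minimax sample size. Section 5 studies relative efficiency, Section 6 works out examples, and Section 7 concludes. Proofs are in the Appendix.

## 2. Specification testing under a loss function

Let $\{X_t,Y_t\}_{t=1}^N$ be a stationary series with $X_t\in\mathbb G=[0,1)^p$ and
$$Y_t=g_0(X_t)+\varepsilon_t,\qquad E(\varepsilon_t\mid X_t)=0 .$$
A model $g$ has specification error $\delta=g_0-g$ and residuals $e_t=Y_t-g(X_t)$. For a fixed constant $C_0\ge1$, the null hypothesis is
$$\mathbb H_0:\ \|\delta\|_\infty\le C_0N^{-1/2}.$$
This includes $\delta=0$. The tolerance accommodates a correctly specified parametric model fitted on a separate stretch of the sample.

An error $z$ at the point $x$ costs $D(x,z)$. These costs are aggregated by a functional $\rho$:
$$\mathcal L(\delta)=\rho\{D(\cdot,\delta(\cdot))\}.$$
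The population version of the Hong–Lee criterion is the case in which $\rho$ is an expectation. The alternative is
$$\mathbb H_A:\ \mathcal L(\delta)\ge\eta ,$$
where $\delta$ has Hölder smoothness $s>0$.

Fix $\alpha\in(0,1/2)$. A test *detects* a set $\mathcal A$ of functions if it rejects with probability at most $\alpha$ under $\mathbb H_0$, and at least $1-\alpha$ when $\delta\in\mathcal A$. Both requirements apply to every process satisfying Assumptions A.1–A.3 below. Let $N^*(\mathcal A)$ be the smallest $N$ for which such a test exists, and put $N^*(\mathcal L,\eta)=N^*(\{\mathcal L\ge\eta\})$.

## 3. A multiscale loss function approach

A *cube* of level $j\ge0$ is a half-open dyadic subcube of $\mathbb G$ with side $h_j=2^{-j}$. For a nominal sample size $n>0$, put
$$\tau_j=h_j^s,\qquad I_j(n)=nh_j^{2s+p},\qquad \omega_j(n)=e^{I_j(n)}-1 .$$
Thus $\tau_j$ is the height of a smooth bump of width $h_j$, and $I_j$ is the information about that bump. For a cube $Q$ of level $j$ we also write $h_Q,\tau_Q,I_Q,\omega_Q$.

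Let $\bar D(x,z)=\max\{D(x,z),D(x,-z)\}$. For any set $S$ of cubes define
$$\delta_S=\sup_{Q\in S}\tau_Q\mathbf 1_Q,\qquad F(S)=\rho\{\bar D(\cdot,\delta_S(\cdot))\},$$
with $\delta_\emptyset=0$. Call $S$ *harmful* if $F(S)\ge\eta$. Call weights $w_Q\ge0$ *admissible* if $\sum_{Q\in S}w_Q\ge1$ for every harmful $S$. Our basic quantity is
$$M_n(\mathcal L,\eta)=\inf\Big\{\sum_Q \frac{w_Q^2}{\omega_Q^2(n)}:\ w\text{ admissible}\Big\}.\tag{3.1}$$
This is a discrete modulus, or reciprocal extremal length, in the sense of Fuglede (1957).

Since $\sum_Q\omega_Q^2<\infty$, the constraints in (3.1) define a closed convex set in a Hilbert space. A finite infimum is therefore attained at a unique $w$. Also, $\omega_Q(Kn)\ge K\omega_Q(n)$ for $K\ge1$, so $M_{Kn}\le M_n/K^2$.

Suppose $M_n\le1$, and let $w$ be the minimizer. Let $J$ be the first level with
$$\sum_{j\ge J}2^{jp}\omega_j^2(n)\le 1/4 .\tag{3.2}$$
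Then $J\asymp\ln n$. The test uses constants $l_0$, $B_0$ and $H$, which are fixed in the Appendix.

*Step* 1. Put $q=\lceil(\ln N)^2\rceil$. Cut the sample into blocks of length $q$ and retain every second block. Draw an independent Poisson variable $\nu$ with mean $\lambda=N/(8q)$. Use the first $\nu$ retained blocks, and accept if there are too few. For a cube $R$, put $u_R=|R|^{-1/2}\mathbf 1_R$, and for a bounded function $\varphi$ put
$$V_i(\varphi)=\Big(\frac{2}{C_0N}\Big)^{1/2}\sum_{t\in\text{block }i}\varphi(X_t)e_t .$$

*Step* 2. For every $Q$ of level less than $J$ with $w_Q>0$, list all subcubes $R$ lying $l_0$ levels below $Q$. Set
$$a_R^2=I_Q(n),\qquad z_R=2^{-l_0p/2}w_Q/\omega_Q(n).$$

*Step* 3. Put $\gamma_R=z_Ra_R^{-2}e^{-52a_R^2}$ and compute $T=\sum_R\gamma_R\ell_R$, where
$$\ell_R=\frac12\prod_{i\le\nu}\{1+a_RV_i(u_R)\}+\frac12\prod_{i\le\nu}\{1-a_RV_i(u_R)\}-1 .$$

*Step* 4. Reject if $T>H$, or if either of two safeguards is triggered:

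(a) $|\sum_{i\le\nu}\psi(\kappa_RV_i(u_R))|>3\kappa_R^2$ for some listed $R$, where $\psi(y)=\max\{-1,\min(y,1)\}$ and $\kappa_R^2=\ln(B_0/z_R^4)$;

(b) $|\sum_{i\le\nu}V_i(u_R)|>N^{1/4}$ for some cube $R$ of level $j_N+l_0$, where $j_N$ is the first level with $\tau_j\le q^{-1/2}$.

For independent blocks, $E\ell_R=\cosh(a_R\theta_R)-1$, where $\theta_R$ is a standardized average of $\delta$ over $R$. This is the mean of two linex losses with opposite asymmetries. The product form makes the identity exact for every error law. The safeguards handle errors so large that $T$ becomes unstable; the first uses the truncation idea of Catoni (2012).

## 4. Minimax sample size

We impose the following conditions.

**Assumption A.1.** $\{X_t,Y_t\}$ is strictly stationary and absolutely regular, with $\beta(j)\le C_0e^{-j/C_0}$. The density $f$ of $X_t$ satisfies $C_0^{-1}\le f\le C_0$.

**Assumption A.2.** $E[\sum_{t=1}^q\varphi(X_t)\varepsilon_t]^2\le C_0q\int\varphi^2$ for all $q\ge1$ and all bounded Borel $\varphi$.

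**Assumption A.3.** $|\delta|\le1$, and each partial derivative of $\delta$ of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L>0$.

**Assumption A.4.** $D\ge0$ is Borel and bounded on bounded sets, $D(x,0)=0$, and $D(x,z)$ is nondecreasing in $|z|$ on each side of zero.

**Assumption A.5.** $\rho$ is a finite nondecreasing functional on nonnegative bounded Borel functions, with $\rho(0)=0$ and
$$\rho(u\vee v)+\rho(u\wedge v)\le\rho(u)+\rho(v).$$

Assumption A.2 holds for martingale difference errors with bounded $E(\varepsilon_t^2\mid X_t)$, also when $X_t$ contains lagged dependent variables. It is also implied by Assumption A.1 of Hong and Lee (2013). Under that assumption, the lag $j$ autocovariance of $\varphi(X_t)\varepsilon_t$ has a kernel that is bounded in $L_4$ and geometrically small in $L_1$, hence geometrically small in $L_2$.

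Assumption A.4 requires no continuity, convexity or symmetry. Assumption A.5 covers integrals with respect to any finite measure, suprema and expected shortfall. It also covers upper expectations under the 2-alternating capacities of Huber and Strassen (1973).

**Theorem 1 (Minimax sample size).** *Fix $c_0\in(0,1/2)$. There are constants $K$ and $n_0$, depending only on $(p,s,L,C_0,\alpha,c_0)$, such that the following holds for every loss satisfying Assumptions A.4–A.5, every $\eta>0$ and every $n\ge n_0$.*

*(i) If $M_n(\mathcal L,\eta)\le1$, the test of Section 3 detects $\{\mathcal L\ge\eta\}$ whenever $N\ge Kn$.*

*(ii) If $M_n(\mathcal L,\eta)>1$, no test detects $\{\mathcal L\ge c_0\eta\}$ when $N\le n/K$.*

*For losses with $D(x,z)=D(x,-z)$, one may take any $c_0<1$.*

The constants do not involve the loss, which may therefore change with $n$. The lower bound is proved for i.i.d. data with a known likelihood. Hence serial dependence, heteroskedasticity and heavy tails together cost only a constant factor. Moreover, $M_n$ involves $D$ only through $\bar D$. Asymmetry of the loss thus affects the sample size and the detectable loss only through constants.

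For expected losses, (3.1) reduces to a series. Suppose $\rho(u)=\int u\,d\mu$ and $\bar D(x,0+)=0$. For $Q$ of level $j$, put
$$\Delta_Q=\int_Q\{\bar D(x,\tau_j)-\bar D(x,\tau_{j+1})\}\,d\mu(x),\qquad U_Q=\min(1,\Delta_Q/\eta),$$
and define
$$\Psi_n(\eta)=\sum_Q\min\Big\{U_Q,\ \frac{U_Q^2}{\omega_Q^2(n)}\Big\}.$$

**Theorem 2 (Expected loss).** *(i) If $\Psi_n(\eta)\le1/2$, then $M_{5n}(\mathcal L,\eta)\le1$. This bound is met by the admissible weights*
$$w_Q=2\sum_{R\subseteq Q}U_R\mathbf 1\{U_R\le\omega_R^2(n)\}.$$

*(ii) If $M_n(\mathcal L,\eta/4)\le1$, then $\Psi_{4n}(\eta)\le1/2$.*

Let $\tilde n(\eta)=\inf\{n:\Psi_n(\eta)\le1/2\}$. Take $c_0=1/3$ in Theorem 1. Whenever $\tilde n(12\eta)$ exceeds a fixed constant, we obtain
$$C^{-1}\tilde n(12\eta)\le N^*(\mathcal L,\eta)\le C\tilde n(\eta),\tag{4.1}$$
with $C$ independent of $D$ and $\mu$.

## 5. Relative efficiency

We now compare tests that know the loss with tests that do not. For a class $\mathcal C$ of losses, let
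$$\mathcal A_n(\mathcal C)=\{\delta:\ \mathcal L(\delta)\ge\eta\text{ for some }\mathcal L\in\mathcal C\text{ and }\eta>0\text{ with }M_n(\mathcal L,\eta)\le1\}.$$
Each decision maker in this union can be served with $Kn$ observations by her own test. One test serving all of them needs $N^*(\mathcal A_n(\mathcal C))$ observations. This is a testing counterpart of the omniprediction problem of Gopalan et al. (2022).

**Theorem 3 (Value of knowing the loss).** *Let $n\to\infty$.*

*(i) If $\mathcal C$ consists of all losses $\int d(\delta(x))\,dx$ satisfying Assumption A.4, then*
$$N^*(\mathcal A_n(\mathcal C))\asymp n(\ln n)^{1/4}.$$
*The same holds if $d$ is restricted to be even and convex.*

*(ii) If $\mathcal C$ consists of all losses satisfying Assumptions A.4–A.5, then*
$$N^*(\mathcal A_n(\mathcal C))\asymp n^{1+p/(8s+3p)}.$$
*The same holds if $\mathcal C$ contains only the weighted quadratic losses $\int W(x)\delta^2(x)\,dx$.*

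The lower bounds apply to every test that ignores the loss, including the GLR test with any kernel and any data-driven bandwidth. The factor in (i) exceeds the factor $(\ln\ln n)^{1/2}$ paid for unknown smoothness under quadratic loss [Spokoiny (1996)]. The reason is that one loss can spread its harmful errors over many scales at once.

One might hope that the loss matters only through the choice of a bandwidth. To examine this, partition $\mathbb G$ into congruent cubical cells of side $h$. A *single-bandwidth test* sees only $e_t$ and the cell containing $X_t$. It is invariant to relabeling the cells and to changing the sign of all residuals in a cell. With the regressogram as smoother, this class contains the GLR test and the Hong–Lee test for every even loss.

**Theorem 4 (Single bandwidth).** *Let $\mathcal L(\delta)=\int|\delta|^r$, where $r>2$ and $r\ge p/s$. There is $c>0$ such that, for small $\eta$ and any $h$, a single-bandwidth test detects $\{\mathcal L\ge\eta\}$ only if*
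$$N\ge c\,\eta^{-(2s+p-p/r)/(sr)}.$$
*This exceeds $N^*(\mathcal L,\eta)$ by a positive power of $1/\eta$.*

## 6. Examples

We apply (4.1) to three losses, writing $h=h_j$.

*Power loss.* Let $\mathcal L(\delta)=\int|\delta|^r$ and $r_0=2+p/(2s)$. Here $\Delta_Q\asymp h^{p+sr}$. Level $j$ contributes to $\Psi_n$ at most a multiple of
$$\min\Big\{\frac{h^{sr}}\eta,\ \frac{h^{2s(r-r_0)}}{(n\eta)^2}\,\frac{I_j^2}{\omega_j^2}\Big\},$$
and this order is exact when $U_Q<1$. For $r<r_0$, the decisive level has $h^{sr}\asymp\eta$. For $r>r_0$, it has $I_j\asymp1$. For $r=r_0$, the levels between these two contribute equally, and their number is of order $\ln(1/\eta)$. As $\eta\to0$,
$$N^*(\mathcal L,\eta)\asymp\begin{cases}\eta^{-r_0/r},&r<r_0,\\ \eta^{-1}\sqrt{\ln(1/\eta)},&r=r_0,\\ \eta^{-(4s+2p)/(2sr+p)},&r>r_0.\end{cases}\tag{6.1}$$
The first line is Ingster's rate. A corresponding change of regime is known for Besov bodies [Ingster and Suslina (2000)].

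*Regret of a binary decision.* An action should be taken when the regression function is positive, and the model is $g(x)=x_1-1/2$. A wrong decision costs $|g_0(x)|$, and $\mu$ is Lebesgue measure. Then $\bar D(x,z)=(|z|-|g(x)|)_+$. At level $j$, the $\Delta_Q$ have total mass of order $h^{2s}$, spread over about $h^{-p+\min(s,1)}$ cubes. The two terms in the minimum become $h^{2s}/\eta$ and $h^{-p-\min(s,1)}(n\eta)^{-2}I_j^2/\omega_j^2$. The decisive level has $h^{2s}\asymp\eta$, and
$$N^*(\mathcal L,\eta)\asymp\eta^{-1-\{p+\min(s,1)\}/(4s)}.$$
For $s\ge1$, this is the sample size for quadratic loss with one more regressor.

*Tolerance loss.* Let $\mathcal L(\delta)$ be the Lebesgue measure of $\{|\delta|\ge\tau\}$, where $\tau=\tau_j$ is small and $\eta\le1/12$. Only level $j$ contributes, and $U_Q=\min(1,h^p/\eta)$. Hence
$$N^*(\mathcal L,\eta)\asymp\tau^{-2-p/s}\ln\big[1+\min\{\tau^{-p/(2s)},\ \tau^{p/(2s)}/\eta\}\big].$$
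As $\eta$ decreases, this passes from the $L_2$ rate to the supremum norm rate.

## 7. Conclusion

We have shown that one convex program determines how much data a decision maker needs to validate a regression model, and that its solution gives an optimal test. The asymmetry of her loss matters only through constants. Knowing its shape is worth a factor $(\ln n)^{1/4}$, and knowing where errors matter is worth a power of $n$. Our results take the smoothness as given, and our critical values are conservative. Sharp constants and finite sample calibration remain open.

## Mathematical appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $N$, $\eta$ or the process. They do not depend on the loss either, except through $r$ in Theorem 4. Norms and inner products of functions are those of $L_2(dx)$.

Put $S(\delta)=\{Q:\sup_Q|\delta|>2^{-s}\tau_Q\}$. If $\tau_{j+1}<|\delta(x)|\le\tau_j$, the level $j$ cube containing $x$ belongs to $S(\delta)$. Hence $|\delta|\le\delta_{S(\delta)}$ and
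$$\mathcal L(\delta)\le F(S(\delta)).\tag{A.1}$$

The retained blocks are within $N\beta(q)$ in total variation of i.i.d. blocks [Yu (1994), Corollary 2.7]. The probability that too few blocks are available also tends to zero. We reserve $\alpha/4$ for these two errors, and treat the blocks as an infinite i.i.d. sequence.

Put $\vartheta=\{N/(32C_0)\}^{1/2}\delta f$ and $\theta_R=\langle u_R,\vartheta\rangle$. Assumptions A.1–A.2 give
$$\lambda EV_1(\varphi)=\langle\varphi,\vartheta\rangle,\qquad \lambda EV_1^2(\varphi)\le\tfrac12(1+q\|\delta\|_\infty^2)\|\varphi\|^2 .\tag{A.2}$$
If $G_i$ is a fixed integrable function of block $i$, then
$$E\prod_{i\le\nu}(1+G_i)=\exp(\lambda EG_1).\tag{A.3}$$

A *list* is any finite set of cubes $R$ with numbers $a_R,z_R>0$ such that $\sum z_R^4\le1$. Define $\gamma_R,\ell_R,\kappa_R$ and $T$ from it as in Section 3, with $B_0=\max(e^{C_0^4},8/\alpha)$. By (A.3),
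$$m_R:=E\gamma_R\ell_R=\gamma_R\{\cosh(a_R\theta_R)-1\}\ge0 .$$
Call $\delta$ *moderate* if $q\|\delta\|_\infty^2\le1$ and $|\theta_R|\le5\kappa_R$ for all listed $R$.

**Proof of Theorem 1(i).** We use Lemmas A.1–A.4 below. The list in Step 2 has $\sum z_R^2\le1$. Under $\mathbb H_0$,
$$ET\le C\sum z_R|R|\le C\Big(\sum_R|R|^2\Big)^{1/2}\le C,$$
so $\operatorname{var}(T)\le C$. Choose $H$ so that $P(T>H)\le\alpha/4$. By Lemma A.2, the size is at most $\alpha$.

Now let $\mathcal L(\delta)\ge\eta$. If $\delta$ is not moderate, Lemma A.2 gives the required power. Otherwise, note that $\sum_{S(\delta)}w_Q\ge1$ by (A.1). By (3.2) and the Cauchy–Schwarz inequality, levels $j\ge J$ contribute at most $1/2$ to this sum. The cubes $R(Q)$ of Lemma A.1 are distinct, so Lemma A.3 gives $ET\ge cK$. For large $K$, Lemma A.4 yields
$$P(T\le H)\le \frac{C(1+ET)^{3/2}}{(ET-H)^2}\le\frac\alpha2.\qquad\square$$

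This proof uses only two properties of the weights:
$$\sum_Qw_Q^2/\omega_Q^2(n)\le1,\qquad\sum_{Q\in S(\delta)}w_Q\ge1.\tag{A.4}$$

**Lemma A.1.** *There is $l_0=l_0(p,s,L)\ge1$ such that, under Assumption A.3, every $Q\in S(\delta)$ contains a cube $R(Q)$, lying $l_0$ levels below it, on which $\delta$ has constant sign and $|\delta|\ge2^{-s}\tau_Q/4$.*

**Lemma A.2.** *Let $N$ be large. Under $\mathbb H_0$, $\delta$ is moderate and the safeguards reject with probability at most $\alpha/2$. If $\delta$ is not moderate, they reject with probability at least $1-\alpha/2$.*

**Lemma A.3.** *Under $\mathbb H_0$, $m_R\le Cz_R|R|$. If instead $Q\in S(\delta)$, $R=R(Q)$, $a_R^2=I_Q(n)$ and $N/n$ exceeds a large constant, then $m_R\ge c(N/n)z_R\omega_Q(n)$.*

**Lemma A.4.** *If $\delta$ is moderate, there are numbers $g_R$ and $v_R>0$ with*
$$v_R\le Cz_R^{1/2},\qquad v_R^2\le2z_R^2+Cm_R,\qquad g_R^2\le2m_Rv_R,\tag{A.5}$$
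*such that, for all real $y_R$,*
$$\operatorname{var}\Big(\sum y_R\gamma_R\ell_R\Big)\le\Big\|\sum y_Rg_Ru_R\Big\|^2+C\sum y_R^2v_R^2 .\tag{A.6}$$
*If also $\sum z_R^2\le1$, then $\operatorname{var}(T)\le C(1+ET)^{3/2}$.*

**Proof of Lemma A.1.** Take $x\in Q$ with $|\delta(x)|>\tau:=2^{-s}\tau_Q$. Let $P$ be the Taylor polynomial of $\delta$ at $x$, of degree $\lceil s\rceil-1$. There is a cube $Q'\ni x$, a fixed number of levels below $Q$, on which $|\delta-P|\le\tau/4$.

Let $A\ge\tau$ be the maximum of $|P|$ on the closure of $Q'$. Equivalence of norms on polynomials gives $|\nabla P|\le CA/h_{Q'}$ there. Descend a further fixed number of levels, to a subcube whose closure contains a maximizer. On it, $P$ has constant sign and $|P|\ge A/2\ge\tau/2$. $\square$

**Proof of Lemma A.2.** Under $\mathbb H_0$, we have $q\|\delta\|^2_\infty\le1$ and
$$|\theta_R|\le C_0^2|R|^{1/2}\le\kappa_R,\tag{A.7}$$
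so $\delta$ is moderate.

Each sum in safeguard (b) has mean $\theta_R$ and variance at most $q$. The number of these sums is at most a power of $\ln N$, so their null rejection probability is $o(1)$. If $q\|\delta\|^2_\infty>1$, some cube of level $j_N$ lies in $S(\delta)$. Lemma A.1 then gives one of these sums a mean of absolute value at least $N^{1/2}(\ln N)^{-C}$. Safeguard (b) rejects with probability $1-o(1)$.

Suppose $q\|\delta\|^2_\infty\le1$. The inequality $e^{\psi(y)}\le1+y+y^2$, with (A.2) and (A.3), gives
$$E\exp\Big\{\pm\sum_{i\le\nu}\psi(\kappa_RV_i(u_R))\Big\}\le\exp(\pm\kappa_R\theta_R+\kappa_R^2).$$
Under $\mathbb H_0$, Markov's inequality bounds the rejection probability of (a) by $2\sum e^{-\kappa_R^2}\le2/B_0\le\alpha/4$. If $|\theta_R|>5\kappa_R$ for some $R$, it bounds the acceptance probability by $\exp(4\kappa_R^2-\kappa_R|\theta_R|)\le1/B_0$. $\square$

**Proof of Lemma A.3.** By (A.7) and $\cosh y-1\le y^2e^{|y|}$, under $\mathbb H_0$ we have
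$$m_R\le Cz_R|R|\exp(C_0^2a_R-52a_R^2)\le Cz_R|R|.$$
For the second claim, Lemma A.1 gives $|\theta_R|\ge K_1a_R$ with $K_1=c(N/n)^{1/2}$. For $y\ge0$, $\cosh y-1\ge y^2e^{y/2}/8$. When $K_1\ge106$, it follows that
$$m_R\ge z_RK_1^2I_Qe^{I_Q}/8\ge z_RK_1^2\omega_Q/8.\qquad\square$$

**Proof of Lemma A.4.** Put
$$v_R=\gamma_Ra_R^2e^{a_R^2/2}\cosh(a_R\theta_R),\qquad g_R=\gamma_Ra_R\sinh(a_R\theta_R),$$
and drop the subscript for a moment. Since $|a\theta|\le5a\kappa\le\kappa^2/8+50a^2$, we have $v\le Cz^{1/2}e^{-3a^2/2}$. Next,
$$v\le z+a^2e^{a^2/2}m,\qquad (a^2e^{a^2/2}m)^2\le a^2e^{a^2/2}mv\le Cm .$$
Finally, $\sinh^2y\le2(\cosh y-1)\cosh y$. This proves (A.5).

Let $\Gamma(\varphi,\varphi')=\lambda EV_1(\varphi)V_1(\varphi')$. By (A.3), the covariance of $\prod\{1+V_i(\varphi)\}$ and $\prod\{1+V_i(\varphi')\}$ is
$$e^{\langle\varphi+\varphi',\vartheta\rangle}\sum_{k\ge1}\Gamma(\varphi,\varphi')^k/k! .$$
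On the span of the $u_R$, the form $\Gamma$ lies between zero and the identity, by (A.2). So do its tensor powers. The variance in (A.6) is therefore at most
$$\sum_{k\ge1}\frac1{k!}\Big\|\sum_Ry_R\gamma_Ra_R^k\,c_k(a_R\theta_R)\,u_R^{\otimes k}\Big\|^2,$$
where $c_k=\cosh$ for even $k$ and $c_k=\sinh$ for odd $k$. The term $k=1$ is the first term of (A.6).

For $k\ge2$, consider the block of the Gram matrix of $\{u_R^{\otimes k}\}$ between levels $j$ and $j+l$. Its nonzero entries equal $2^{-lpk/2}$, with at most $2^{lp}$ in each row and one in each column. Its norm is at most $2^{-lp/2}$. Summing over $l$ gives
$$\Big\|\sum x_Ru_R^{\otimes k}\Big\|^2\le C\sum x_R^2,\qquad k\ge2,\tag{A.8}$$
for all real $x_R$. Since $\sum_{k\ge2}a^{2k}/k!\le a^4e^{a^2}$, (A.6) follows.

For a unit vector $\varphi$, the Cauchy–Schwarz inequality, (A.5) and (A.8) give
$$\Big\langle\sum g_Ru_R,\varphi\Big\rangle^2\le\Big(\sum\frac{g_R^2}{v_R}\Big)\Big\langle\sum v_Ru_R^{\otimes2},\varphi^{\otimes2}\Big\rangle\le C\,ET\Big(\sum v_R^2\Big)^{1/2}.$$
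If $\sum z_R^2\le1$, then $\sum v_R^2\le2+C\,ET$, and the last claim follows. $\square$

All lower bounds use i.i.d. data with $X_t$ uniform, $e_t\in\{-1,1\}$ and $E(e_t\mid X_t)=\delta(X_t)$. Denote the law of the sample by $P_\delta$. It satisfies Assumptions A.1–A.2.

We also note that $\min(\rho,\eta)$ is nondecreasing and submodular, being a nondecreasing concave function of $\rho$. Since $\delta_{S\cup S'}=\delta_S\vee\delta_{S'}$ and $\delta_{S\cap S'}\le\delta_S\wedge\delta_{S'}$, the set function $\min(F,\eta)$ has the same two properties.

**Proof of Theorem 1(ii).** We construct a random set of cubes and apply Proposition A.1 below. Let $\mathcal Q_J$ be the set of all level $J$ cubes. For sets $S$ of cubes of level less than $J$, put
$$F_J(S)=\min\{F(S\cup\mathcal Q_J),\eta\},\qquad\mathcal F=\{S:F_J(S)=\eta\}.$$
Deleting the cubes of level $j\ge J$ from a harmful set leaves a member of $\mathcal F$. Harmful sets exist because $M_n>0$.

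The first step is modulus duality, as in Albin and Poggi-Corradini (2016). Let $\pi$ minimize $\mathcal E=\sum\pi_Q^2\omega_Q^2$ over the convex hull of the indicator vectors of members of $\mathcal F$. Optimality gives $\sum_{Q\in S}\pi_Q\omega_Q^2\ge\mathcal E$ for all $S\in\mathcal F$. If $\mathcal E>0$, the weights $\pi_Q\omega_Q^2/\mathcal E$ are admissible, so $1<M_n\le1/\mathcal E$. In all cases, $\mathcal E<1$.

The second step uses the Poisson clock argument of Calinescu, Chekuri, Pál and Vondrák (2007). Let $S^*$ be a random member of $\mathcal F$ with inclusion probabilities $\pi_Q$. Independently, let the cubes enter at independent exponential times with rates $\pi_Q$. Let $S_t$ be the set present at time $t$. Submodularity gives
$$\begin{aligned}\frac d{dt}EF_J(S_t)&=E\sum_Q\pi_Q\{F_J(S_t\cup\{Q\})-F_J(S_t)\}\\&\ge E\{F_J(S_t\cup S^*)-F_J(S_t)\}=\eta-EF_J(S_t).\end{aligned}$$
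Thus $EF_J(S_k)\ge(1-e^{-k})\eta$.

With $p_k$ as in Proposition A.1, choose an integer $k$ such that $c_1:=p_k(1-e^{-k})>c_0$. Apply the proposition to $S=S_k\cup\mathcal Q_J$. Then $E\min\{\mathcal L(\delta),\eta\}\ge c_1\eta$, so $P\{\mathcal L(\delta)\ge c_0\eta\}\ge c_1-c_0$.

For large $n$ we have $J\ge j_0$. The probability that $S$ contains a cube of level less than $j_0$ is at most
$$k\sum_{\text{level}<j_0}\pi_Q\le k\Big(\sum_{j<j_0}2^{jp}\omega_j^{-2}(n)\Big)^{1/2},$$
which tends to zero uniformly in the loss. So, for $n\ge n_0$, with probability at least $(c_1-c_0)/2$ the function $\delta$ satisfies Assumption A.3 and has loss at least $c_0\eta$.

Put $\zeta=C_1N/n$. For $\zeta\le1$, $\cosh(\zeta I_Q)-1\le\zeta^2\omega_Q^2$. Independence of the inclusions and (3.2) give
$$1+\Xi\le\exp\Big\{\zeta^2\sum_QP(Q\in S)^2\omega_Q^2\Big\}\le\exp\{\zeta^2(k^2+1)\}.$$
If $N\le n/K$ with $K$ large, the distance in Proposition A.1(iii) is less than $1-2\alpha$. Detection is then impossible. $\square$

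**Proposition A.1.** *Fix an integer $k\ge1$. There are constants $j_0$ and $C_1$, and a rule assigning to each finite set $S$ of cubes a random function $\delta$, with the following properties.*

*(i) If all cubes of $S$ have level at least $j_0$, then $\delta$ satisfies Assumption A.3.*

*(ii) For every loss and every $\eta>0$,*
$$E\min\{\mathcal L(\delta),\eta\}\ge p_k\min\{F(S),\eta\}.$$
*Here $p_k=1-1/(2k)$ if $D$ is even in $z$, and $p_k=1/2-1/(4k)$ in general.*

*(iii) Let $S$ be random with finitely many values, let $S'$ be an independent copy, and put*
$$\Xi=E\prod_{Q\in S\cap S'}\cosh(C_1Nh_Q^{2s+p})-1 .$$
*If $|\delta|\le1$ on an event $\Omega$, the total variation distance between $P_0$ and the mixture $E(P_\delta\mid\Omega)$ is at most $\Xi^{1/4}/P(\Omega)$.*

**Proof of Proposition A.1.** Let $\chi_0:\mathbb R^p\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]^p$ and zero outside $[-1,1]^p$. Put $\chi(x)=\chi_0(x)-\chi_0(x-(3,0,\dots,0))$, and fix an odd integer $m\ge\lceil s\rceil+1$. For a constant $\sigma\ge2$ and a cube $Q$ with center $x_Q$, define
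$$\chi_Q(x)=\chi\{(x-x_Q)/(\sigma h_Q)\},\qquad\phi_Q=\tau_Q\chi_Q^m .$$
Then $\phi_Q=\tau_Q$ on $Q$, and $\int_{\mathbb R^p}\phi_Q=0$.

Examine the cubes of $S$ in order of increasing level. Keep $R$ unless some previously kept $Q$ has $|\phi_Q|\ge\tau_R$ throughout $R$. The set $W$ of kept cubes satisfies
$$\max_{Q\in W}|\phi_Q|\ge\delta_S .\tag{A.9}$$
Set $\delta=\sum_{Q\in W}\xi_Q\phi_Q$, where the $\xi_Q$ are independent and uniform on $\{\pm1,\pm3,\dots,\pm(2k-1)\}$.

(i) We first show that
$$\sum_{Q\in W}|\chi_Q(y)|\le C\quad\text{for all }y,\tag{A.10}$$
with $C$ independent of $\sigma$. Kept cubes of level $j$ have centers at least $\sigma h_j/4$ apart. So at each level, a bounded number of them have $\chi_Q(y)\ne0$.

Let $R$ be a smallest kept cube with $\chi_R(y)\ne0$, and let $Q$ be a kept cube $l\ge1$ levels above $R$. Since $R$ was kept, some $x\in R$ has $|\chi_Q(x)|<2^{-ls/m}$. Since $|x-y|\le C\sigma h_R$, we get $|\chi_Q(y)|\le2^{-ls/m}+C2^{-l}$. Summing over $l$ proves (A.10).

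Each derivative of $\chi^m$ of order $\lceil s\rceil-1$ has the form $\chi^2G$, with $G$ bounded and Lipschitz. Its increment between $x$ and $y$ is at most $C(|\chi(x)|+|\chi(y)|)\min(1,|x-y|)$. By rescaling and (A.10), the Hölder constant of $\delta$ is at most $Ck\sigma^{-s}$. Fix $\sigma$ so that this is at most $L$. By (A.10) again, $|\delta|\le Ck\tau_{j_0}\le1$ for a suitable $j_0$.

(ii) Fix $x$ with $\delta_S(x)>0$, and take $Q$ attaining the maximum in (A.9). Given the other coefficients, at most one value of $\xi_Q$ makes $|\delta(x)|<\delta_S(x)$. Also, $\delta(x)$ has a symmetric law. Put $u=\bar D(\cdot,\delta_S)$. Then the random set
$$A=\{x:D(x,\delta(x))\ge u(x)\}$$
contains each point with probability at least $p_k$.

The finitely many values of $A$ generate a partition of $\mathbb G$ into atoms $A_1,A_2,\dots$. Put $\Phi(B)=\min\{\rho(u\mathbf 1_B),\eta\}$. Monotonicity and submodularity give
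$$\min\{\mathcal L(\delta),\eta\}\ge\Phi(A)\ge\sum_{i:A_i\subseteq A}\{\Phi(A_1\cup\dots\cup A_i)-\Phi(A_1\cup\dots\cup A_{i-1})\}.$$
The increments are nonnegative, so the expectation is at least $p_k\Phi(\mathbb G)=p_k\min\{F(S),\eta\}$.

(iii) Put $\tilde\phi_Q=h_Q^{-s-p/2}\phi_Q$. Suppose the level of $R$ exceeds that of $Q$ by $l\ge0$. Since $\tilde\phi_R$ has integral zero,
$$\Big|\int_{\mathbb R^p}\tilde\phi_Q\tilde\phi_R\Big|\le C2^{-l(1+p/2)}.$$
This integral is nonzero for at most $C2^{lp}$ cubes $R$ per $Q$, and at most $C$ cubes $Q$ per $R$. The corresponding Gram block has norm at most $C2^{-l}$. Hence the map $(x_Q)\mapsto\sum x_Q\tilde\phi_Q$ is bounded from $\ell_2$ to $L_2(\mathbb G)$. Let $C_2$ be its squared norm.

Let primes denote an independent copy, and let $E_\Omega$ denote expectation given $\Omega$ in both copies. The chi-square divergence $\mathcal D$ of the mixture from $P_0$ satisfies
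$$1+\mathcal D=E_\Omega(1+\langle\delta,\delta'\rangle)^N\le\sum_{i\ge0}\frac{N^i}{i!}\|E_\Omega\delta^{\otimes i}\|^2\le E_\Omega e^Z,$$
where $Z=C_2N\sum_{Q\in W\cap W'}\xi_Q\xi_Q'h_Q^{2s+p}$. The last step applies the norm bound to each tensor power.

Unconditionally, symmetry of the coefficients gives $Ee^Z\ge1$ and $Ee^{2Z}\le1+\Xi$, with $C_1=8k^2C_2$. Therefore
$$\mathcal D\le P(\Omega)^{-2}\{E(e^Z-1)^2\}^{1/2}\le P(\Omega)^{-2}\Xi^{1/2}.$$
The total variation distance is at most $\mathcal D^{1/2}$. $\square$

**Proof of Theorem 2.** Let $S^\downarrow$ be the set of cubes contained in some member of $S$. Telescoping gives $F(S)=\sum_{Q\in S^\downarrow}\Delta_Q$.

(i) A harmful $S$ has $\sum_{S^\downarrow}U_R\ge1$. Cubes with $U_R>\omega_R^2$ contribute at most $1/2$, so the stated weights are admissible.

Put $y_R=U_R\mathbf 1\{U_R\le\omega_R^2\}/\omega_R$, so that $\sum y_R^2\le1/2$. If $R$ lies $l$ levels below $Q$, then $\omega_R/\omega_Q\le2^{-l(2s+p)}$. The $2^{lp}$ such subcubes contribute to $w_Q/\omega_Q$ at most $2\cdot2^{-l/2}(\sum y_R^2)^{1/2}$, where the sum is over these subcubes. By Minkowski's inequality,
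$$\Big(\sum w_Q^2/\omega_Q^2(n)\Big)^{1/2}\le\sqrt2\sum_{l\ge0}2^{-l/2}<5 .$$
Replacing $n$ by $5n$ divides the left side by at least 5.

(ii) Let $w$ attain $M_n(\mathcal L,\eta/4)$, and put $\mathcal B=\{Q:w_Q<U_Q/2\}$. If $\sum_{\mathcal B}U_Q>1/4$, some finite $S\subseteq\mathcal B$ has $1/4\le\sum_SU_Q\le5/4$. Then $F(S)\ge\eta/4$ while $\sum_Sw_Q<1$, a contradiction. Hence
$$\Psi_{4n}(\eta)\le\frac14+\sum_{Q\notin\mathcal B}\frac{4w_Q^2}{16\,\omega_Q^2(n)}\le\frac12.\qquad\square$$

The remaining proofs use a consequence of Hoeffding (1963, Theorem 4). If $A,A'$ are independent uniform $b$-element subsets of a set of size $M$, then
$$Ey^{|A\cap A'|}\le\exp\{(y-1)b^2/M\},\qquad y\ge1.\tag{A.11}$$

**Proof of Theorem 3(i).** *Upper bound.* Swapping two sibling cubes by translation preserves the family of harmful sets. These swaps generate a group that is transitive on each level. So the unique minimizer in (3.1) takes a constant value $w_j$ on level $j$.

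Let $\delta\in\mathcal A_n(\mathcal C)$, and let $b_j$ count the level $j$ cubes of $S(\delta)$. Then $\sum w_jb_j\ge1$ and $\sum2^{jp}w_j^2/\omega_j^2\le1$. The Cauchy–Schwarz inequality and (3.2) give
$$\sum_{j<J}2^{-jp}b_j^2\omega_j^2(n)\ge3/4 .\tag{A.12}$$

Put $n'=nJ^{1/4}$ and let $N\ge Kn'$. For each $j<J$, list all cubes of level $j+l_0$, with $a_R^2=I_j(n')$ and $z_R=z_j:=2^{-(j+l_0)p/2}$. Then $\sum z_R^4\le1$. Let $T_j$ be the sum of $\gamma_R\ell_R$ over that level. Let $\mathbf m=(m_j)$ and $\Sigma$ be the mean and covariance of $(T_j)_{j<J}$.

By Lemma A.3, $|\mathbf m|\le C$ under $\mathbb H_0$. By Lemma A.3 and (A.12), $|\mathbf m|\ge cKJ^{1/4}$ under the alternative.

For moderate $\delta$, (A.5) shows that on each level $\sum v_R^2\le2+Cm_j$ and $\|\sum g_Ru_R\|^2\le Cz_j^{1/2}m_j$. Since $\sum z_j^{1/2}\le C$, (A.6) and the Cauchy–Schwarz inequality give
$$\Sigma\preceq C\operatorname{diag}(1+m_j).$$

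Compute an independent copy $(T_j')$ from a second Poisson batch of retained blocks. The statistic $\sum T_jT_j'$ has mean $|\mathbf m|^2$ and variance
$$2\mathbf m^\top\Sigma\mathbf m+\operatorname{tr}\Sigma^2\le C(J+|\mathbf m|^3).$$
Reject when it exceeds $H\sqrt J$ or a safeguard is triggered. Choose $H$ large, and then $K$ large. Chebyshev's inequality and Lemma A.2 show that this test detects $\mathcal A_n(\mathcal C)$.

*Lower bound.* For a large constant $B$, let $\Lambda$ be the set of levels $j\ge j_0$ with $B2^{-jp/2}\le I_j(n)\le1/\ln n$. Then $|\Lambda|\asymp\ln n$. Put
$$b=\lceil|\Lambda|^{1/2}\rceil,\qquad b_j=\lceil B2^{jp/2}/(I_j\sqrt b)\rceil\le2^{jp}.$$
Choose a uniform $b$-element set $A\subseteq\Lambda$. Form $S$ by choosing $b_j$ cubes uniformly from each level $j\in A$, independently across levels. Consider the even convex loss
$$d_A(z)=\sum_{j\in A}\frac{2^{jp}}{b\,b_j}\,\frac{(|z|-\tau_{j+1})_+}{\tau_j-\tau_{j+1}} ,$$
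and write $\mathcal L_A(\delta)=\int d_A(\delta)$. It has $F(S)\ge1$. For $Q$ of level $i$,
$$\Delta_Q=\sum_{j\in A,\,j\ge i}\frac{2^{(j-i)(s+p)}}{b\,b_j},\qquad
\frac{2^{ip/2}\Delta_Q}{I_i}\le\frac1{B\sqrt b}\sum_{j\in A,\,j\ge i}2^{-(j-i)(s+p/2)}.$$
Young's convolution inequality gives $\sum_Q\Delta_Q^2/I_Q^2\le C/B^2$. For large $B$ we get $\Psi_{n/5}(1/4)\le1/2$, and so $M_n(\mathcal L_A,1/4)\le1$ by Theorem 2.

Apply Proposition A.1 with $k=1$. Part (ii), with $\eta=1$, shows that $\mathcal L_A(\delta)\ge1/4$ with probability at least $1/4$. On this event, $\delta\in\mathcal A_n(\mathcal C)$.

Put $\zeta=C_1N/n$ and suppose $\zeta\le\ln n$. For large $n$, $b_j^22^{-jp}I_j^2\le4B^2/b$. Two applications of (A.11) give
$$1+\Xi\le E\exp(4B^2\zeta^2|A\cap A'|/b)\le\exp\{4(e^{4B^2\zeta^2/b}-1)\}.$$
This is arbitrarily close to one when $\zeta$ is a small enough multiple of $\sqrt b\asymp(\ln n)^{1/4}$. Proposition A.1(iii) completes the proof. $\square$

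**Proof of Theorem 3(ii).** *Upper bound.* If $\delta\in\mathcal A_n(\mathcal C)$, then (A.4) holds for some weights. The Cauchy–Schwarz inequality gives $\sum_{S(\delta)}\omega_Q^2(n)\ge1$. So the weights $w_Q=\min\{1,\omega_Q^2(n)\}\le4I_Q^2(n)$, which involve no loss, satisfy $\sum_{S(\delta)}w_Q\ge1$.

Put $\gamma=p/(2s+p)$ and $y_j=PI_j(n)$ for $P\ge1$. Since $2^{jp}=(Pn/y_j)^\gamma$,
$$\sum_Q\frac{w_Q^2}{\omega_Q^2(Pn)}\le16P^{\gamma-4}n^\gamma\sum_j\frac{y_j^{4-\gamma}}{(e^{y_j}-1)^2}\le CP^{\gamma-4}n^\gamma .$$
This is at most one when $P$ is a large multiple of $n^{\gamma/(4-\gamma)}=n^{p/(8s+3p)}$. Then (A.4) holds at the nominal size $Pn$, and the proof of Theorem 1(i) applies.

*Lower bound.* Let $j$ be the last level with $I_j(n)\ge2^{-jp/4}$, so that
$$I_j\asymp2^{-jp/4}\asymp n^{-p/(8s+3p)}.$$
Let $S$ be a uniform set of $b=\lceil B/I_j^2\rceil$ cubes of level $j$, with union $A$. The loss $\mathcal L_A(\delta)=\int_A\delta^2/(|A|\tau_j^2)$ has $F(S)=1$.

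For $Q$ of level $i$, $\Delta_Q\le2^{2s(j-i)}|Q\cap A|/|A|$. Summing over that level gives
$$\sum\Delta_Q\le2^{2s(j-i)},\qquad\sum\Delta_Q^2/I_i^2\le2^{(i-j)p}/B .$$
Use the first bound for $i>j+l$ and the second for $i\le j+l$. Choosing $l$ large and then $B$ large gives $\Psi_{n/5}(1/4)\le1/2$.

As in part (i), Proposition A.1 produces $\delta\in\mathcal A_n(\mathcal C)$ with probability at least $1/4$. Since $b^22^{-jp}\le C$, (A.11) gives
$$1+\Xi\le\exp[C\{\cosh(C_1I_jN/n)-1\}].$$
Detection therefore requires $N\ge cn/I_j$. $\square$

**Proof of Theorem 4.** Put $h_*=B\eta^{1/(sr)}$ for a large constant $B$.

Suppose first that $h\ge h_*$. Place inside each cell a rescaled copy of a fixed smooth bump with integral zero and height $ch^s$. The resulting $\delta$ satisfies Assumption A.3 and has loss at least $\eta$. The pair consisting of $e_t$ and the cell of $X_t$ has the same law under $P_\delta$ as under $P_0$. The test fails for every $N$.

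Suppose next that $h<h_*$. Take one smooth bump of width $h_*^{1/2}$ and height
$$\tau=C(\eta h_*^{-p/2})^{1/r}=CB^{-s}h_*^{s-p/(2r)},$$
with $C$ chosen so that its loss is at least $\eta$. Since $r\ge p/s$, we have $\tau\le CB^{-s}h_*^{s/2}$. So Assumption A.3 holds for large $B$. The bump meets $b\le Ch_*^{p/2}h^{-p}$ cells.

The power of the test is unchanged if we replace $\delta$ by its cell averages, permute the cells at random, and give them independent random signs. Let $\mathcal D$ be the chi-square divergence of this mixture from $P_0$. When $Nh_*^p\tau^2\le1$, (A.11) gives
$$1+\mathcal D\le\exp[b^2h^p\{\cosh(Nh^p\tau^2)-1\}]\le\exp\{C(Nh_*^p\tau^2)^2\}.$$
Detection therefore requires
$$N\ge c/(h_*^p\tau^2)\asymp\eta^{-(2s+p-p/r)/(sr)}.$$

It remains to compare this exponent with (6.1). It exceeds $r_0/r$ because $r>2$. It exceeds $(4s+2p)/(2sr+p)$ because
$$(2s+p-p/r)(2sr+p)-sr(4s+2p)=p^2(1-1/r)>0.\qquad\square$$

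## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Albin, N. and Poggi-Corradini, P. (2016). Minimal subfamilies and the probabilistic interpretation for modulus on graphs. *J. Anal.* **24** 183–208.

Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: Sharp local minimax rates. *Ann. Statist.* **47** 1893–1927.

Calinescu, G., Chekuri, C., Pál, M. and Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. In *Integer Programming and Combinatorial Optimization* 182–196. Springer.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **48** 1148–1185.

Chhor, J. and Carpentier, A. (2021). Goodness-of-fit testing for Hölder-continuous densities: Sharp local minimax rates. arXiv:2109.04346.

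Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29** 153–193.

Fuglede, B. (1957). Extremal length and functional completion. *Acta Math.* **98** 171–219.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. In *Innovations in Theoretical Computer Science*.

Granger, C. W. J. and Machina, M. J. (2006). Forecasting and decision theory. In *Handbook of Economic Forecasting* **1** 81–98. Elsevier.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* **18** 1139–1171.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Hong, Y. and Lee, Y.-J. (2013). A loss function approach to model specification testing and its relative efficiency. *Ann. Statist.* **41** 1166–1203.

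Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* **1** 251–263.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* **2** 85–114, 171–189, 249–268.

Ingster, Yu. I. and Suslina, I. A. (2000). Minimax nonparametric hypothesis testing for ellipsoids and Besov bodies. *ESAIM Probab. Stat.* **4** 53–135.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: The case of an inhomogeneous alternative. *Bernoulli* **5** 333–358.

Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* **117** 17–48.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24** 2477–2498.

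Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* **46** 429–455.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22** 94–116.

Zheng, Z. and Wang, Y. (2027). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
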